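# The Price of Perturbing Once: Pooling Order and Sample Size for Private Hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-DeepSets replaces iterative private training by one noisy average of per-record embeddings. We ask what such a hypernetwork needs in order to compete with every private learner, DP-SGD included. We let the encoder read $k$ records at a time, and keep the clipping, the averaging and the single Gaussian perturbation. We then determine how many records it takes to match the test loss of an arbitrary $\rho$-zCDP learner that uses $n$ records. For $1/n\ll\rho\ll1$, the answer is $\exp(\Theta(\rho n^2))$ when $k\le n/8$. When $k\gg n$ it is $nk\exp(\rho n^2/(8k))$, and the constant $1/8$ is sharp. The best order is therefore $\Theta(\rho n^2)$, and the least possible sample size is $\Theta(\rho n^3)$. The sharp lower bound already holds against two DP-SGD steps, for all encoders, decoders, embedding dimensions and amounts of public data.

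## 1 Introduction

DP-SGD (Abadi et al., 2016) adds noise at every training step. Nishikawa, Takakura and Hasegawa (2026) propose DP-DeepSets, which adds it a single time. An encoder embeds each record, the clipped embeddings are averaged and perturbed, and a decoder turns the result into a model. They train both networks on public tasks and prove an advantage over DP-SGD for a family of linear regression problems.

Iteration has a use, however. A step of DP-SGD can query the data at a location found by earlier steps, whereas the encoder of DP-DeepSets sees one record in isolation. The standard way to give a set encoder more context is Janossy pooling (Murphy et al., 2019), which embeds $k$-tuples. Once $k\ge n$, the encoder can run an entire $n$-record learner inside each tuple. But different tuples reach different models, and a model that few tuples report is lost in the noise. This raises a question:

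> *How many records must be encoded jointly, and how many are needed in total, for one perturbed average to do whatever private training can do?*

The answer has three parts, given here for privacy level $\rho$ with $1/n\ll\rho\ll1$.

| Pooling order $k$ | Records needed to match every private $n$-record learner |
|---|---|
| $1\le k\le n/8$ | $\exp(\Theta(\rho n^2))$ |
| $k\gg n$ | $nk\exp(\rho n^2/(8k))$, up to a constant factor and an arbitrarily small relative error in the exponent |
| best choice, $k=\Theta(\rho n^2)$ | $\Theta(\rho n^3)$ |

We make three contributions.

1. We turn any private learner into a hypernetwork with one perturbation and the same privacy level (Theorem 1).
2. We prove a matching lower bound on a task that two DP-SGD steps solve (Theorem 2). The bound is exponential even when each tuple holds far more data than DP-SGD uses.
3. We show that orders up to $n/8$ change the worst-case exponent of DP-DeepSets by at most a constant factor (Theorem 3).

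**Related work.** Learning from one private summary also underlies the methods of Harder et al. (2021) and Banayeeanzade et al. (2026). For queries on single records, exponential gaps between adaptive and non-adaptive access are known (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Dagan and Feldman, 2020). Feldman and Ghazi (2017) separate $k$-wise from $(k+1)$-wise statistical queries, using algebraic tasks that $k$ records cannot solve. Theorem 3 is in that spirit, while Theorem 2 covers orders far above the sample complexity of the task.

The closest work is Bun et al. (2023), which builds on Ghazi et al. (2021). Using correlated sampling, they convert private learners into replicable ones with a near-quadratic sample overhead, and they show that this overhead is necessary. Voting among replicable runs gives a polynomial-sample hypernetwork of order about $n^2$. We use correlated sampling too, and find the exact exponent below that order, where replication is exponentially rare. Their lower bound does not transfer to hypernetworks: its hard task is mean estimation, which DP-DeepSets solves directly.

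Leeman and Manurangsi (2025) solve private selection with adaptive Gaussian queries of a more general form. Chaudhuri et al. (2024) study private estimation of a given U-statistic.

Our proofs borrow several devices. The encoder weights imitate the Poisson functional representation (Li and El Gamal, 2018). The counting argument for Theorem 2 is related to volume bounds for secluded partitions (Vander Woude et al., 2023), and its conjugate prior follows fingerprinting proofs (Steinke and Ullman, 2017). Theorem 3 uses secret sharing (Shamir, 1979) and a hybrid argument in the style of Cheu and Ullman (2021).

## 2 Background

### 2.1 Differential Privacy

Datasets are adjacent if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if its Rényi divergences satisfy $D_\alpha(\mathcal A(S)\,\|\,\mathcal A(S'))\le\rho\alpha$ for all adjacent $S,S'$ and all $\alpha>1$.

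**Proposition 1** (Bun and Steinke, 2016). *Adding $\mathcal N(0,s^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP, and these parameters add under adaptive composition. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. It also satisfies $D_\alpha\le\rho j^2\alpha$ on datasets that differ in $j$ records.*

### 2.2 DP-SGD

A full-batch DP-SGD step sums the clipped per-record gradients, adds Gaussian noise, and moves the parameters against the result. By Proposition 1, every such run is zCDP. We allow a step to update one block of parameters and to have its own noise scale.

## 3 Framework: Hypernetworks with Higher-Order Pooling

### 3.1 DP-DeepSets of Order $k$

Records lie in a finite set $\mathcal X$, whose size enters none of our bounds. A *hypernetwork of order $k$* consists of an encoder $\phi_1:\mathcal X^k\to\mathbb R^D$ and a decoder $\phi_2$. On $N\ge k$ records it outputs $\phi_2(E)$, where

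$$
E=\xi+\frac{(N-k)!}{N!}\sum_{i_1,\dots,i_k\ \text{distinct}}\mathrm{clip}_1\big(\phi_1(p_{i_1},\dots,p_{i_k})\big),\qquad \xi\sim\mathcal N(0,s^2I_D),\quad s^2=\frac{2k^2}{\rho N^2}.
$$

Here $\mathrm{clip}_1$ projects onto the unit ball. Each record lies in a fraction $k/N$ of the tuples, so the sensitivity is at most $2k/N$ and the hypernetwork is $\rho$-zCDP. The case $k=1$ is DP-DeepSets.

The dimension $D$ and the measurable maps $\phi_1,\phi_2$ are arbitrary. They may depend on a random seed that is independent of the private task and data. This covers every outcome of training on public tasks.

### 3.2 Matching a Private Learner

A *task* is a distribution $P$ on $\mathcal X$. Given a loss $\ell(p;\omega)\in[-1,1]$, the test loss of a model $\omega$ is $\mathcal L_P(\omega)=\mathbb E_{p\sim P}\,\ell(p;\omega)$. For a learner $\mathcal A$ on $n$ records, let $L_\eta(P)$ be the $(1-\eta)$-quantile of $\mathcal L_P(\mathcal A(S))$, where $S\sim P^n$.

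A hypernetwork *matches* $\mathcal A$ if, for every $P$, its test loss on $N$ i.i.d. records is at most $L_\eta(P)+\gamma$ with probability at least $1-\eta$. Let $N_k^*$ be the least $N$ such that every $\rho$-zCDP learner on $n$ records, for every domain and loss, is matched by some hypernetwork of order $k$.

We fix $\eta\in(0,1/20]$ and $\gamma\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\eta$ and $\gamma$.

**Assumption 1.** *We have $C_0/n\le\rho\le1/C_0$, where $C_0$ is sufficiently large in terms of $\eta$ and $\gamma$.*

For large $n$ this includes the usual calibration to constant $\epsilon$ and $\delta=n^{-\Theta(1)}$, for which $\rho\simeq1/\log n$.

## 4 Theoretical Analysis: The Cost of a Single Perturbation

Assumption 1 holds throughout this section.

### 4.1 Upper Bound for Every Private Learner

**Theorem 1.** *Every $\rho$-zCDP learner on $n$ records is matched by a hypernetwork of order $k$ in each of the following cases:*

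1. *$k\ge1$ and $N\ge C\,nk\exp(\rho n^2)$;*
2. *$k\ge C_0n$ and $N\ge C\,nk\exp\big((1+6\eta)\rho n^2/(8k)\big)$.*

The proof is in Appendix A. In the second case, the seed is a list of models obtained by running the learner on a public dataset. Each tuple gives weight to the listed models that are likely under its own records, and reports their losses on a held-out record.

The factor $k$ pays for the sensitivity of pooling. The factor $n$ pays for identifying a model among $e^{O(\rho n^2)}$ candidates. The exponential is the number of tuples it takes before one of them supports a given good model.

The constant $1/8$ has a heuristic reading. The log-likelihood ratio of a typical model, under a tuple relative to the population, is roughly Gaussian with variance $\sigma^2=\rho n^2/k$ and mean $-\sigma^2/2$. It is positive with probability about $e^{-\sigma^2/8}$. Lemma 1 proves the corresponding bound for every learner.

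### 4.2 Lower Bound against Two Steps of DP-SGD

**Theorem 2.** *For every $\eta\in(0,1/20]$ there is $\gamma>0$ for which the following holds. There are a loss, a prior over tasks, a level $L_0$, and a $\rho$-zCDP learner made of two full-batch DP-SGD steps on $n$ records, such that:*

1. *the learner has test loss at most $L_0$ with probability at least $1-\eta^2$;*
2. *for every $k\ge1$, a hypernetwork of order $k$ whose test loss is at most $L_0+\gamma$ with probability at least $1/2$ must have*

$$
N\ \ge\ c\,nk\,\exp\left(\frac{(1-12\eta)\,\rho n^2}{8\,(k+C\sqrt\rho\,n)}\right).
$$

*Both probabilities include the draw of the task.*

The proof is in Appendix B. The first step finds an approximate solution to a histogram problem, and the second looks up a table entry indexed by that solution. Many approximate solutions are acceptable, and the tuples cannot agree on which one to look up. The hypernetwork may know the prior exactly, so public tasks do not help.

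### 4.3 Lower Bound for Small Orders

**Theorem 3.** *If $k\le n/8$, then $N_k^*\ge\exp(c\rho n^2)$.*

The proof is in Appendix C. The learner in that proof decodes an error-correcting code and is not a DP-SGD run.

**Comparison across pooling orders.** For each $\eta$ and all sufficiently small $\gamma$, the three theorems give $N_k^*=\exp(\Theta(\rho n^2))$ for $k\le n/8$, and

$$
c\,nk\,e^{(1-13\eta)\rho n^2/(8k)}\ \le\ N_k^*\ \le\ C\,nk\,e^{(1+6\eta)\rho n^2/(8k)}\qquad\text{for }k\ge C_0n .
$$

Theorem 2 applies here because, by Markov's inequality, $L_\eta(P)\le L_0$ with prior probability at least $1-\eta$. A matching hypernetwork therefore reaches $L_0+\gamma$ with probability at least $1-2\eta$.

The exponent thus falls from order $\rho n^2$ to order $\rho n$ as $k$ passes through $\Theta(n)$. A sample size polynomial in $n$ requires $k=\Omega(\rho n^2/\log n)$. Finally,

$$
\min_k N_k^*=\Theta(\rho n^3).
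$$

For the upper bound, take $k=\lceil\rho n^2\rceil$. For the lower bound, apply Theorem 2. When $k\ge\sqrt\rho\,n$, use $ke^{x/k}\ge x$. For smaller $k$, use $e^{c\sqrt\rho\,n}\gtrsim\rho n^2$.

## 5 Conclusion

One perturbed average can replace any zCDP learner. The worst-case price is a cubic sample size and joint encoding of quadratically many records. Smaller pooling orders incur an exponential penalty, whose rate we have determined.

**Limitations and future work.** The bounds are worst-case, so they are consistent with the gains that Nishikawa et al. obtain on structured tasks. Our hypernetwork is not computationally efficient, and the hard tasks have exponentially long records. The lower bounds concern noise calibrated to a clipping norm, and do not cover encoders that certify sensitivity in another way. Theorem 1 does not credit a learner for amplification by subsampling. The shape of the transition between $k=n/8$ and $k=C_0n$ remains open.

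## A Proof of Theorem 1

Let $Q$ be the law of $\mathcal A(S_0)$ for a fixed public dataset $S_0$. Let $q_S$ be the density of $\mathcal A(S)$ with respect to $Q$, and put $q_P=\mathbb E_{S\sim P^n}q_S$. By Proposition 1 and convexity, these densities are positive $Q$-almost everywhere and

$$
\mathbb E_Q\,q_P^2\le e^{2\rho n^2}.\tag{1}
$$

### A.1 Agreement between a Tuple and the Population

Let $x=(x_{i,b})$ be an $n\times m$ array of records. For $\sigma\in[m]^n$, write $x_\sigma=(x_{i,\sigma_i})_{i\le n}$. Define

$$
\bar q_x=m^{-n}\sum_\sigma q_{x_\sigma},\qquad \mathrm{ov}(\omega)=\mathbb E_{x\sim P^{nm}}\min\left\{\frac{\bar q_x(\omega)}{q_P(\omega)},\,1\right\}.
$$

**Lemma 1.** *Let $\rho\le1/36$, $m\ge2$ and $\lambda_0=\rho n/(8m)$. If $S\sim P^n$ and $\omega\sim\mathcal A(S)$, then, with absolute implied constants,*

$$
\mathbb E[-\log \mathrm{ov}(\omega)]\le\big(1+O(\sqrt\rho+m^{-1/3})\big)\lambda_0+O(\sqrt{\lambda_0}).
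$$

*Proof.* Let $h_i$ be the density, with respect to $P$, of $S_i$ given $(\omega,S_{<i})$. Put

$$
v_i=h_i-1,\qquad \chi_i=\mathbb E_Pv_i^2,\qquad \kappa_i=\mathbb E_P[v_i^2+v_i^6].
$$

We drop the index $i$ when it is fixed.

**Moments of the posterior.** Fix $S_{<i}$. By Bayes' rule, $h(z)$ is the density of the law of $\omega$ given $S_i=z$, relative to its law with $S_i$ averaged out. Privacy and the joint convexity of $(p,q)\mapsto p^\alpha q^{1-\alpha}$ give

$$
\mathbb E_\omega\big[h(z)^\alpha h(z')^{1-\alpha}\big]\le e^{\alpha(\alpha-1)\rho}\qquad\text{for all }z,z'.\tag{2}
$$

Average over independent $z,z'\sim P$. Since $\mathbb E_Ph^{1-\alpha}\ge1$, the choice $\alpha=\lfloor\rho^{-1/2}\rfloor\ge6$ yields $\mathbb E h^\alpha\le e$. The inequality $h^\alpha\ge1+\alpha v+\binom\alpha jv_+^j$ then gives $\mathbb Ev_+^j=O(\rho^{j/2})$ for $j=3,6$.

With $\alpha=2$, (2) gives $\mathbb E[(1+\chi)\mathbb E_Ph^{-1}]\le e^{2\rho}$. Using $\mathbb E_Ph^{-1}\ge1$ and $h^{-1}\ge1-v+v^2-v^3$, we obtain $1+2\mathbb E\chi-\mathbb Ev^3\le e^{2\rho}$. As $v\ge-1$, it follows that

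$$
\mathbb E\chi_i\le\rho+O(\rho^{3/2}),\qquad \mathbb E\kappa_i=O(\rho).\tag{3}
$$

**Change of measure.** Fix $\omega$ and put $\beta=1/(2m)$. We define three laws for $(x,\sigma)$, row by row. In row $i$, the function $h_i$ is evaluated at the entries $S_{<i}=(x_{j,\sigma_j})_{j<i}$ selected so far.

- Under $\mathbb P_0$, the row is i.i.d. from $P$, and $\sigma_i=b$ with probability proportional to $h_i(x_{i,b})$.
- Under $\mathbb P_1$, the index $\sigma_i$ is uniform, $x_{i,\sigma_i}\sim h_iP$, and the other entries are i.i.d. from $P$.
- Under $\mathbb P_*$, we proceed as under $\mathbb P_1$, but draw the other entries from $g_iP$, where $g_i=e^{-\beta v_i}/\mathbb E_Pe^{-\beta v_i}$.

The $x$-marginals of $\mathbb P_0$ and $\mathbb P_1$ are $P^{nm}$ and $(\bar q_x/q_P)P^{nm}$. With $u_i=m^{-1}\sum_bv_i(x_{i,b})$, the likelihood ratios are

$$
H:=\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_i(1+u_i),\qquad G:=\frac{d\mathbb P_*}{d\mathbb P_1}=\prod_i\prod_{b\ne\sigma_i}g_i(x_{i,b}).
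$$

Taking marginals can only increase the overlap of two laws. Hence $\mathrm{ov}(\omega)\ge\mathbb E_*[\min\{1,1/H\}/G]$, and Jensen's inequality gives

$$
-\log\mathrm{ov}(\omega)\le\mathbb E_*\log G+\mathbb E_*(\log H)_+ .\tag{4}
$$

Under $\mathbb P_*$, the selected entries follow the posterior of $S$ given $\omega$. So (3) remains valid when we average (4) over $\omega$.

**One row.** Condition on $\omega$ and the earlier rows. Since $v\ge-1$ and $\mathbb E_Pv=0$, the normalizer of $g$ lies between $1$ and $\min\{e^\beta,1+\beta^2\chi\}$. Therefore

$$
1-\beta(1+v)\le g\le e^\beta,\qquad |g-1+\beta v|\le2\beta^2(v^2+\chi).\tag{5}
$$

The function $J(t)=\log\mathbb E_Pe^{-tv}$ satisfies $J(0)=J'(0)=0$ and $0\le J''\le e^\beta\chi$ on $[0,\beta]$. Thus

$$
\mathbb E_{gP}\log g=\int_0^\beta tJ''(t)\,dt\le \tfrac12e^\beta\beta^2\chi .
$$

Because $(m-1)e^\beta\le m$, the row contributes at most $\chi/(8m)$ to $\mathbb E_*\log G$.

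Next, $\mathbb E_{gP}v=-J'(\beta)$ has absolute value at most $\min\{1,e^\beta\beta\chi\}$, and $\chi^2\le\kappa$. So its square and its fourth power are $O(\kappa/m^2)$. From (5) and the definition of $h$,

$$
\mathbb E_{gP}v=-\beta\chi+O(\kappa/m^2),\quad \mathbb E_{gP}v^2\ge\chi-O(\kappa/m),\quad \mathbb E_{hP}v=\chi .
$$

The second and fourth moments of $v$ under both $gP$ and $hP$ are $O(\kappa)$. Now $mu$ is a sum of one term drawn under $hP$ and $m-1$ terms drawn under $gP$, all independent. Consequently

$$
\mathbb E_*u=\frac{\chi}{2m}+O\Big(\frac\kappa{m^2}\Big),\qquad \frac\chi m-O\Big(\frac\kappa{m^2}\Big)\le\mathbb E_*u^2\le O\Big(\frac\kappa m\Big),\qquad \mathbb E_*u^4=O\Big(\frac\kappa{m^2}\Big).
$$

Put $\zeta=m^{-1/3}$ and $f(u)=u-\frac{1-\zeta}2\min\{u^2,\zeta^2\}$. For $u>-1$ we have $\log(1+u)\le f(u)$ and $|f(u)|\le2|u|$. Since $\min\{u^2,\zeta^2\}\ge u^2-u^4/\zeta^2$, the terms $\chi/(2m)$ cancel, leaving

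$$
\mathbb E_*f(u)\le O(\kappa m^{-4/3}),\qquad \mathbb E_*f(u)^2=O(\kappa/m).
$$

**Summing the rows.** Split $\sum_if(u_i)$ into its conditional means and a martingale, and average over $\omega$. By (3),

$$
\mathbb E(\log H)_+\le O(\rho n\,m^{-4/3})+O(\sqrt{\rho n/m}),\qquad \mathbb E\log G\le(1+O(\sqrt\rho))\lambda_0 .
$$

Substituting into (4) proves the lemma. ∎

### A.2 Constructing the Hypernetwork

We prove case 2. Let $\lambda=\rho n^2/(8k)$ and $m=\lfloor(k-1)/n\rfloor$. For large $C_0$, Lemma 1 gives $\mathbb E[-\log\mathrm{ov}]\le(1+\eta)\lambda+C$. By Markov's inequality, for $\lambda'=(1+5\eta)\lambda+C$ with a larger $C$, we have $\mathrm{ov}(\omega)\ge e^{-\lambda'}$ with probability at least $3\eta$.

Call $\omega$ *good* if

$$
\mathrm{ov}(\omega)\ge e^{-\lambda'},\qquad \mathcal L_P(\omega)\le L_\eta(P),\qquad q_P(\omega)\le e^{2\rho n^2}/\eta .
$$

By (1), the learner's output is good with probability at least $\eta$.

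**Encoder.** Set

$$
A=\frac{1+\log(4/\eta)}\eta,\qquad K=\Big\lceil \frac{Ae^{2\rho n^2}}\eta\Big\rceil,\qquad M=4A+\lambda'+\log\frac8\eta .
$$

The seed consists of independent $\omega_1,\dots,\omega_K\sim Q$. Arrange the first $nm$ records of a tuple as an array $x$, and let $p$ be its last record. Define

$$
w_j(x)=\min\Big\{\frac{A\,\bar q_x(\omega_j)}j,1\Big\},\qquad \psi_j(x)=w_j(x)\,\mathbf 1\Big\{\sum_iw_i(x)^2\le M\Big\},
$$

$$
\phi_1=(2M)^{-1/2}\big(\psi_j(x),\ \psi_j(x)\,\ell(p;\omega_j)\big)_{j\le K}.
$$

This vector has norm at most one, so clipping leaves it unchanged. Put $a_j=\mathbb E_x\psi_j(x)$ and $a_0=e^{-\lambda'}/2$.

**A good model receives enough weight.** The events $\{\omega_j\text{ is good and }Aq_P(\omega_j)\ge j\}$ are independent. Their probabilities sum to

$$
\mathbb E_Q\big[\mathbf 1_{\rm good}\lfloor Aq_P\rfloor\big]\ge A\eta-1=\log(4/\eta).
$$

So with probability at least $1-\eta/4$, one of them occurs, say for $j^*$. Then $\mathbb E_xw_{j^*}(x)\ge\mathrm{ov}(\omega_{j^*})\ge2a_0$.

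For fixed $x$, the variables $w_j(x)^2\in[0,1]$ are independent. Their means sum to at most $2A$, because $\sum_j\min\{t/j,1\}^2\le2t$. Hence $\mathbb E\exp(\sum_jw_j^2)\le e^{4A}$, and $\Pr[\sum_jw_j^2>M]\le\eta a_0/4$.

By Markov's inequality, with probability at least $1-\eta/4$ over the seed, the indicator in $\psi_j$ vanishes on a set of arrays of probability at most $a_0$. When both events hold, $a_{j^*}\ge a_0$.

**Estimation.** Write $\sqrt{2M}\,E=(\hat a_j,\hat b_j)_j$. Given the seed, these coordinates have means $a_j$ and $a_j\mathcal L_P(\omega_j)$. Put $\bar a_j=\max\{a_j,a_0\}$. We claim that, with probability at least $1-\eta/2$, both errors are at most $\gamma\bar a_j/16$ for every $j$.

The Gaussian errors are all at most $C\sqrt{M\log K}\,s$, except with probability $\eta/4$. Since $\log K\le C\rho n^2$, this is at most $C\sqrt M\,nk/N$. The assumed bound on $N$ makes it at most $\gamma a_0/32$.

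For the sampling errors, put $r=\lfloor N/k\rfloor$ and $\sigma_j^2=\mathbb E\psi_j^2\le a_j$. Then $\sum_j\sigma_j^2\le M$, and $ra_0\ge C'e^{\eta\lambda}$, where $C'$ can be made as large as we wish. Apply Lemma 2(a) with $t=4/\eta$. The probability that some sampling error exceeds $\gamma\bar a_j/32$ is at most

$$
C\sum_j\frac{\sigma_j^2}{a_0}(ra_0)^{-t/2}\le \frac{CMe^{\lambda'}e^{-2\lambda}}{C'}\le\frac\eta4 .
$$

This proves the claim.

**Decoder.** Among the indices with $\hat a_j\ge3a_0/4$, output the model that minimizes $\hat b_j/\hat a_j$. The index $j^*$ qualifies. Every qualifying index has $\hat a_j\ge3\bar a_j/4$, and therefore $|\hat b_j/\hat a_j-\mathcal L_P(\omega_j)|\le\gamma/6$. With probability at least $1-\eta$, the output thus has test loss at most $L_\eta(P)+\gamma$. ∎

### A.3 Arbitrary Orders

For case 1, (1) and the Cauchy–Schwarz inequality give

$$
Q\{\mathcal L_P\le L_\eta(P)\}\ge(1-\eta)^2e^{-2\rho n^2}.
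$$

So $K=\lceil Ce^{2\rho n^2}\rceil$ draws from $Q$ contain such a model with probability at least $1-\eta/2$. Let $\phi_1=K^{-1/2}(\ell(p;\omega_j))_{j\le K}$, where $p$ is the first record of the tuple.

By Gaussian and Hoeffding tail bounds, $\sqrt K\,E$ estimates all $K$ test losses to within $\gamma/2$, with probability at least $1-\eta/2$, once

$$
N\ge Ck\sqrt{K\log K/\rho}+C\log K .
$$

This holds when $N\ge Cnk\,e^{\rho n^2}$. The decoder outputs the model with the smallest estimate. ∎

## B Proof of Theorem 2

### B.1 The Task

Let $g\sim\mathcal N(0,1)$. Fix an odd function $\mathrm{rd}:\mathbb R\to[-R,R]$ with finitely many values, such that

$$
\mathbb E\,\mathrm{rd}(g)^2<1,\qquad \mathbb E[g\,\mathrm{rd}(g)]\ge1-\eta .
$$

A fine rounding of $(1-\eta/2)g$ has these properties. Let $a\ge(40R^2/\eta)^2$ be a constant, to be fixed in B.2. Set

$$
d=\lceil\sqrt\rho\,n\rceil,\qquad W=\lceil e^{\eta\rho n^2/8}\rceil,\qquad \mathcal Y=\{y\in\mathrm{rd}(\mathbb R)^d:\|y\|^2\le d\}.
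$$

Assumption 1 gives $|\mathcal Y|\le e^{Cd}\le\sqrt W$. Let $\tilde y$ denote $y$ minus the average of its coordinates.

Draw $P\sim\mathrm{Dirichlet}(a,\dots,a)$ on $[d]$, and an independent uniform table $V:\mathcal Y\to[W]$. A record is $(z,V)$ with $z\sim P$. A model is a pair $(y,v)\in\mathcal Y\times[W]$, with loss

$$
\ell\big((z,V);(y,v)\big)=-\frac{\tilde y_z}{2R}\,\mathbf 1\{v=V(y)\}.
$$

Put $L_0=-(1-2\eta)/(2Ra)$ and $\gamma=\eta/(2Ra)$. Call $y$ *valid* for $P$ if $\mathbb E_P\tilde y_z\ge(1-3\eta)/a$. The test loss is at most $L_0+\gamma$ exactly when $y$ is valid and $v=V(y)$.

### B.2 The Two DP-SGD Steps

The parameters $w\in\mathbb R^d$ and $w'\in\mathbb R^W$ start at zero. Let $\rho_1=(1-\eta)\rho$. Define $y(w)_j=\mathrm{rd}(\sqrt{\rho_1}(w_j-n/d))$, and replace $y(w)$ by $0$ if it falls outside $\mathcal Y$.

The training loss of a record is $-w_z-w'_{V(y(w))}$. We take one step in $w$ and then one in $w'$, with unit step size on the summed gradients. The noise variances are $1/\rho_1$ and $1/(\eta\rho)$. The output is $(y(w),\arg\max w')$.

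Every per-record gradient is minus a basis vector, so each step has sensitivity $\sqrt2$. The learner is therefore $\rho$-zCDP. The second step returns $V(y(w))$ except with probability $We^{-\eta\rho n^2/4}$.

To analyze the first step, let $C_0\to\infty$, so that $\rho\to0$ and $d\to\infty$. Write $P_j=\Gamma_j/\sum_i\Gamma_i$ with i.i.d. $\Gamma_j\sim\mathrm{Gamma}(a)$, and put $\vartheta_j=\Gamma_j/a-1$. Let $n_j$ count the records with $z=j$. Then $y_j=\mathrm{rd}(g_j+\delta_j)$, where the $g_j$ are independent standard Gaussians and $\delta_j=\sqrt{\rho_1}(n_j-n/d)$.

We have $d^{-1}\sum_j\rho\,\mathbb E(n_j-nP_j)^2\le\sqrt\rho$. Together with the law of large numbers, this shows that, in probability,

$$
\frac1d\sum_j(dP_j-1-\vartheta_j)^2\to0,\qquad \frac1d\sum_j\big(\delta_j-\sqrt{1-\eta}\,\vartheta_j\big)^2\to0 .
$$

The function $\mu(\delta)=\mathbb E\,\mathrm{rd}(g+\delta)$ satisfies $\mu(0)=0$ and $\mu'(0)\ge1-\eta$. Its first two derivatives are $O(R)$. Since $\mathbb E\vartheta^2=1/a$ and $\mathbb E|\vartheta|^3=O(a^{-3/2})$,

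$$
\mathbb E_P\tilde y_z=\frac1d\sum_j(dP_j-1)y_j\ \to\ \mathbb E\big[\vartheta\,\mu(\sqrt{1-\eta}\,\vartheta)\big]\ge\frac{(1-\eta)^{3/2}}a-O(Ra^{-3/2}).
$$

Likewise $\|y\|^2/d\to\mathbb E\,\mathrm{rd}(g+\sqrt{1-\eta}\,\vartheta)^2$. Fix $a$ so large that the first limit exceeds $(1-2\eta)/a$ and the second is below one. Part 1 of the theorem follows for large $C_0$.

### B.3 The Lower Bound

Suppose a hypernetwork succeeds with probability at least $1/2$. By averaging, we may fix its seed. For $\mathbf z\in[d]^k$, let $\phi_V(\mathbf z)$ be the clipped embedding of the tuple $((\mathbf z_1,V),\dots,(\mathbf z_k,V))$.

The idea is that one message of limited capacity can simulate the hypernetwork on every task near a reference distribution $P'$. These simulations reveal many different entries of $V$, so the capacity must be large.

**A preliminary bound.** Given $P$ and $z_1,\dots,z_N$, we have $I(V;E)\le1/(2s^2)$. Use the second component of the output as the guess for every entry of $V$. Lemma 3 gives $s^{-2}+2\ge\frac12\log W$, and hence $N\ge c\,nk$. By Assumption 1, we then have $k/N\le1/2$ and $dk/N\le1$.

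Let $\hat P$ be the empirical law of $z_1,\dots,z_N$. Let $\mathcal G$ be the event that

$$
\|P-\mathrm{unif}\|_1\le10/\sqrt a\qquad\text{and}\qquad\chi^2(\hat P\|P)\le10d/N .
$$

Markov's inequality gives $\Pr(\mathcal G)\ge0.8$. On $\mathcal G$, every $y\in\mathcal Y$ satisfies $\mathbb E_P\tilde y_z^2\le1+\eta$. Define

$$
f_y(P)=\mathbf 1\{y\text{ valid for }P\}\cdot\Pr\big[\mathcal G,\ \text{output}=(y,V(y))\ \big|\ P\big].
$$

Then $\sum_y\mathbb Ef_y(P)\ge0.3$.

**Moving the task against a valid $y$.** Let $t=d/(2(k+C_1d))$. The constant $C_1$ is chosen so that $t$ is small in terms of $\eta$, $a$ and $R$. Define $T_yP$ by $(T_yP)_j\propto P_je^{-t\tilde y_j}$.

In the coordinates $\log(P_j/P_d)$, the map $T_y$ is a translation, and the prior has Lebesgue density $\pi(P)\propto\prod_jP_j^a$. Recall that $\sum_j\tilde y_j=0$. Whenever $f_y(P)>0$,

$$
\log\frac{\pi(T_yP)}{\pi(P)}=-ad\log\mathbb E_Pe^{-t\tilde y_z}\ge ad\big(t\,\mathbb E_P\tilde y_z-t^2\mathbb E_P\tilde y_z^2\big)\ge(1-4\eta)\,dt .\tag{6}
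$$

Write $P'=T_yP$. On $\mathcal G$, for small $t$, we have $P\le2P'$ and

$$
\chi^2(P\|P')=\mathbb E_Pe^{t\tilde y_z}\,\mathbb E_Pe^{-t\tilde y_z}-1\le(1+2\eta)t^2 .
$$

The triangle inequality in $\ell_2(1/P')$ then gives $\chi^2(\hat P\|P')\le(1+4\eta)t^2+Cd/N$.

Let $\mathfrak m$ be the law of $k$ draws without replacement from $z_1,\dots,z_N$. The pooled vector is $\sum_{\mathbf z}\mathfrak m(\mathbf z)\phi_V(\mathbf z)$. By Lemma 4, on $\mathcal G$,

$$
\sum_{\mathbf z}\frac{\mathfrak m(\mathbf z)^2}{P'^{\,k}(\mathbf z)}\le\Big(1-\frac kN\Big)^{-2d}\big(1+\chi^2(\hat P\|P')\big)^k\le Ce^{(1+4\eta)kt^2}=:\kappa .\tag{7}
$$

**One message serves all $y$.** Now fix any $P'$, and put $\Lambda^2=\kappa/s^2$. Consider the message

$$
\mathsf M(\mathbf z)=\Lambda\sqrt{P'^{\,k}(\mathbf z)}\,\phi_V(\mathbf z)+\mathcal N(0,I_D),\qquad \mathbf z\in[d]^k,
$$

with independent noises. Its mean has squared norm at most $\Lambda^2$, so $I(V;\mathsf M)\le\Lambda^2/2$.

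For each $y$ separately, put $P=T_y^{-1}P'$ and draw $z_1,\dots,z_N\sim P$. If $\mathcal G$ fails, guess $V(y)$ arbitrarily. Otherwise form

$$
\Lambda^{-1}\sum_{\mathbf z}\mathfrak m(\mathbf z)\,P'^{\,k}(\mathbf z)^{-1/2}\,\mathsf M(\mathbf z).
$$

By (7), this is the pooled vector plus isotropic Gaussian noise of variance at most $s^2$. Add independent noise to reach variance $s^2$, apply the decoder, and use its second component as the guess for $V(y)$. This guess is correct with probability at least $f_y(T_y^{-1}P')$. Lemma 3 therefore gives

$$
\sum_yf_y(T_y^{-1}P')\le\frac{\Lambda^2+2}{\log W}\qquad\text{for every }P'.
$$

**Finishing the proof.** Integrate the last inequality against $\pi(P')$. In the term for $y$, substitute $P'=T_yP$ and use (6). This gives

$$
\frac{\Lambda^2+2}{\log W}\ \ge\ \sum_y\int\pi(T_yP)f_y(P)\,dP\ \ge\ 0.3\,e^{(1-4\eta)dt}.
$$

Since $\Lambda^2=\kappa\rho N^2/(2k^2)$ and $\log W\ge\eta\rho n^2/8$, we conclude that

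$$
\frac{N^2}{k^2}\ge c\,n^2\exp\big((1-4\eta)dt-(1+4\eta)kt^2\big)\ge c\,n^2\exp\left(\frac{(1-12\eta)\,d^2}{4(k+C_1d)}\right).
$$

Taking square roots and using $\sqrt\rho\,n\le d\le2\sqrt\rho\,n$ proves part 2. ∎

## C Proof of Theorem 3

**The task.** Let $\mathbb F$ be a field whose size $W$ is a power of two, with $\rho n^2/80\le\log W\le\rho n^2/72$. Draw a uniform polynomial $f$ of degree at most $\lfloor n/4\rfloor$.

A record is $(u,f(u),b)$. Here $u$ is uniform on $\mathbb F\setminus\{0\}$, and $b\in\{\pm1\}^{\mathbb F}$ is uniform subject to $b_{f(0)}=1$. Call this law $P_f$. A model is an element $\omega\in\mathbb F$, with loss $-b_\omega$. Its test loss is $-\mathbf 1\{\omega=f(0)\}$.

**The learner.** For each polynomial $g$ of degree at most $\lfloor n/4\rfloor$, let $m_g$ count the distinct points of its graph among the records. Two such graphs share at most $n/4$ points, so at most one $g$ has $m_g>2n/3$. Hence the vector

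$$
\sum_g(m_g-2n/3)_+\,e_{g(0)}\in\mathbb R^{\mathbb F}
$$

has sensitivity at most $\sqrt2$. The learner adds $\mathcal N(0,I/\rho)$ and outputs the index of the largest coordinate.

This learner is $\rho$-zCDP. It returns $f(0)$ except with probability $n^2/(W-1)+We^{-\rho n^2/36}\le\eta$. A matching hypernetwork must therefore return $f(0)$ with probability at least $1-\eta$. We show that this is impossible when $N\le W^{1/12}$. Fix the seed of the hypernetwork.

**Two tuples look uniform.** Let $P_0$ be the uniform law on records. Since $2k\le n/4$, the values of $f$ at $0$ and at any $2k$ distinct nonzero points are independent and uniform. The joint law of $2k$ sign vectors $b$, averaged over $f(0)$, has $\chi^2$-divergence $(4^k-1)/W$ from uniform. By Assumption 1,

$$
\varepsilon:=\mathrm{TV}\big(\mathbb E_fP_f^{2k},P_0^{2k}\big)\le\frac{2k^2}{W-1}+\sqrt{4^k/W}\le W^{-1/3}.
$$

Let $\phi$ be the clipped encoder, symmetrized over its arguments. Put $F_f=\mathbb E_{P_f^k}\phi$ and $\Phi_f(p)=\mathbb E_{P_f^{k-1}}\phi(p,\cdot)$. Define $F_0$ and $\Phi_0$ in the same way from $P_0$. Then

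$$
\mathbb E_f\|F_f-F_0\|^2\le8\varepsilon,\qquad \mathbb E_f\,\mathbb E_{p\sim P_f}\|\Phi_f(p)-\Phi_0(p)\|^2\le8\varepsilon .\tag{8}
$$

To see this, expand each square into three terms with coefficients $1,-2,1$. Each term integrates the same function, bounded by one, of at most $2k$ records. In each term the law of those records is within $\varepsilon$ of uniform.

**Reduction to a sum.** Let $U$ be the pooled vector, and put $U_0=\frac kN\sum_i\Phi_0(p_i)-(k-1)F_0$. Lemma 2(b) and (8) give

$$
\mathbb E\|U-U_0\|^2\le2k^2/N^2+64k^2\varepsilon .
$$

So the KL divergence between the laws of $(f,U+\xi)$ and $(f,U_0+\xi)$ is at most $\rho/2+16\rho N^2\varepsilon\le1$.

**The sum hides $f$.** Let $\Psi(p)$ be the density of $\frac kN\Phi_0(p)+\xi$ relative to the law of $\xi$. Its squared norm in $L^2$ of that law is at most $e^{\rho/2}$. The argument for (8) gives

$$
\mathbb E_f\|\mathbb E_{P_f}\Psi-\mathbb E_{P_0}\Psi\|^2\le8e^{\rho/2}\varepsilon .
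$$

Now change the laws of the $N$ records from $P_f$ to $P_0$, one at a time. Given $f$, the other summands of $U_0$ are independent of the record being changed. So each change moves the law of $U_0+\xi$ by at most $2\sqrt\varepsilon$ in total variation, on average over $f$.

After all the changes, $U_0+\xi$ is independent of $f$. A decoder given the original $U_0+\xi$ therefore finds $f(0)$ with probability at most

$$
p_0=1/W+2N\sqrt\varepsilon\le3W^{-1/12}.
$$

By data processing for KL divergence, the true success probability is at most $(1+\log2)/\log(1/p_0)<1/2$. Hence $N_k^*>W^{1/12}$. ∎

## D Auxiliary Lemmas

**Lemma 2.** *Let $U$ be the average of a kernel $\phi$, with $\|\phi\|\le1$, over all ordered $k$-tuples of distinct indices among $N$ i.i.d. records. Put $r=\lfloor N/k\rfloor$.*

*(a) If $\phi$ is real and $\mathbb E\phi^2\le\sigma^2$, then for $t\ge2$,*

$$
\mathbb E|U-\mathbb EU|^t\le C_t\big((\sigma^2/r)^{t/2}+\sigma^2r^{1-t}\big).
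$$

*(b) If $\phi$ is symmetric, $F=\mathbb E\phi$ and $\Phi(p)=\mathbb E\phi(p,\cdot)$, then*

$$
\mathbb E\Big\|U-\frac kN\sum_i\Phi(p_i)+(k-1)F\Big\|^2\le\frac{k^2}{N^2}.
$$

*Proof.* We use two standard representations of U-statistics (Serfling, 1980, Chapter 5).

For (a), $U$ is an average, over permutations, of means of $r$ i.i.d. copies of $\phi$. Apply Jensen's inequality and then Rosenthal's inequality. The latter states that $\mathbb E|\sum X_i|^t\le C_t\big((\sum\mathbb EX_i^2)^{t/2}+\sum\mathbb E|X_i|^t\big)$ for independent centered variables.

For (b), let $\zeta_j$ be the second moment of the $j$-th Hoeffding component of $\phi$, so that $\sum_j\binom kj\zeta_j\le1$. The left side equals $\sum_{j\ge2}\binom kj^2\binom Nj^{-1}\zeta_j$, and $\binom kj/\binom Nj\le(k/N)^j$. ∎

**Lemma 3.** *Let $V:\mathcal Y\to[W]$ be uniform, with $W\ge2$ and $|\mathcal Y|\le\sqrt W$. Let $\hat V$ be a randomized function of a message $\mathsf M$. The expected number of $y$ with $\hat V(y)=V(y)$ is at most $(2I(V;\mathsf M)+2)/\log W$.*

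*Proof.* Let $Z$ be that number. If $\hat V$ were independent of $V$, we would have $\mathbb E\,W^{Z/2}\le(1+W^{-1/2})^{|\mathcal Y|}\le e$. The Donsker–Varadhan inequality therefore gives $\frac12\log W\cdot\mathbb EZ\le I(V;\hat V)+1$. Data processing finishes the proof. ∎

**Lemma 4.** *Let $\hat P$ be the empirical law of $N$ symbols from $[d]$. Let $\mathfrak m$ be the law of $k<N$ draws from them without replacement. Then $\mathfrak m\le(1-k/N)^{-d}\hat P^k$ pointwise.*

*Proof.* Suppose that symbol $j$ occurs $N_j$ times in the data and $k_j$ times in $\mathbf z$. We may assume $k_j\le N_j$ for all $j$, since otherwise $\mathfrak m(\mathbf z)=0$. Then

$$
\frac{\mathfrak m(\mathbf z)}{\hat P^k(\mathbf z)}=\frac{\prod_j\prod_{0\le i<k_j}(1-i/N_j)}{\prod_{0\le i<k}(1-i/N)} .
$$

For any $x\ge0$, at most $xN+d$ of the $k$ fractions $i/N_j$ are at most $x$. So the $l$-th smallest of them is at least $(l-d)/N$, and the numerator is at most $\prod_{i=1}^{k-d}(1-i/N)$. After cancellation, at most $d$ factors remain in the denominator, and each is at least $1-k/N$. ∎
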